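\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}

\title{\LARGE \bf
Consensus of Exponentially Unstable Linear Agents on Switching
Shortest-Path Topologies: The Worst-Case Gain Is Quadratic in the Depth
for Two Leaders and Exponential for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much gain a static consensus protocol needs when the
role of leader is handed over among $k$ agents. The agents are identical,
linear and stabilizable. Each follows, with total weight one, neighbors that
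are closer to the current leader in a fixed undirected graph, and no agent
is more than $D$ hops from any leader. All these topologies have the same
Laplacian spectrum. Nevertheless, for exponentially unstable agents under
arbitrary switching, the worst-case gain is proved to be bounded for $k=1$,
of order exactly $D^2$ for $k=2$, and equal to $(k-1)^D$ up to a factor
$O(kD^2)$ for $k\ge3$. For the same agents on a path with two leaders, every
fixed gain needs a dwell time at least linear in $D$. The analysis uses an
explicit network that, for single integrators, is the slowest one for every
switching signal and at every time. For two leaders the worst-case rate of
single integrators is exactly $1-\cos(\pi/(D+1))$. A ring of aircraft
illustrates the bounds.
\end{abstract}

\section{INTRODUCTION}

In many cooperative control tasks, information spreads from one agent to the
rest of the group, and the agent in that role changes during operation. Such
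changes appear in models of flocking \cite{LiHa} and are made deliberately
in formation control \cite{Franchi}. A designer who allows them needs to
know what they demand of the local controllers.

For single integrators, consensus survives switching under weak connectivity
assumptions \cite{RenBeard,Moreau}. For general linear agents, a gain
obtained from a linear matrix inequality (LMI) solves the problem on a fixed
directed graph \cite{LiDuan}. Switching directed graphs with a common root
were treated in \cite{WenHu}. Wen and Ugrinovskii \cite{WU} allowed the
spanning trees to have different roots, so that different agents can lead
the formation. Their conditions are a lower bound on the coupling strength,
which depends only on the Laplacian spectra, and a lower bound on the dwell
time. They also observed that, for controllable agents, any positive dwell
time can be accommodated by redesigning the gain. Later, Valcher and Zorzan
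\cite{Valcher} obtained consensus without a dwell time for single-input
agents on connected undirected graphs. Ong and Canyakmaz \cite{Ong} showed
that a dynamic protocol with sufficiently large gain handles strongly
connected directed graphs with any positive dwell time. These results do not
say how large the gain has to be when the root moves.

The closest quantitative results concern first-order systems. Angeli and
Bliman \cite{Angeli} found tight discrete-time convergence rates in terms of
the depth of a switching graph whose root is fixed. For general directed or
switching graphs, the worst-case convergence time is exponential in the
number of agents \cite{CaoSpielman,Olshevsky}. To our knowledge, the effect
of the number of different roots has not been determined, even for single
integrators.

The present paper determines this effect when information travels along
shortest paths of a fixed undirected graph, with normalized weights. This
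class isolates the cost of moving the root, since switching within it is
harmless when the root is fixed. Let $k$ be the number of agents that may
lead, and let $D$ bound their distance to any other agent. For exponentially
unstable agents under arbitrary switching, the worst-case gain is of order
$D^2$ if $k=2$ and is $(k-1)^D$ up to a factor $O(kD^2)$ if $k\ge3$. Thus
two leaders never cause exponential growth, whatever the graph and the
number of agents, whereas three leaders already do so on a ring. The upper
bounds use the feedback matrix of \cite{WU}, and the lower bounds hold for
every feedback matrix. We also show that, for these agents and any fixed
gain, the dwell time on a path with two leaders must grow at least linearly
in $D$. These bounds limit any refinement of the analysis or the design in
\cite{WU} that keeps the same form of protocol.

The argument is as follows. The first-order transition matrix is written as
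the mean of a random product of stochastic matrices. This product has equal
rows once some leader, during some stretch of time, has acted $D$ more times
than all the others together. We construct a network on which the resulting
bound is an equality, and then estimate the probability of this event.
Several of the tools are known. Random walks on graph sequences were used in
\cite{CaoSpielman}, and synchronizing words were linked to consensus in
\cite{Chevalier}. The Poisson representation is the uniformization of Markov
chains, and our counters obey Lindley's queueing recursion. The passage to
general agents is the usual high-gain argument for minimum-phase systems,
with constants that do not depend on the network.

Section II describes the networks and the protocol. Section III contains the
results and their proofs. Section IV works out an example, and Section V
lists what remains open.

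The symbols $\otimes$, $\|\cdot\|$ and $\rho(\cdot)$ stand for the Kronecker
product, the Euclidean or spectral norm, and the spectral radius. The
largest real part of an eigenvalue of $M$ is $\mu(M)$, and $\mathbf 1$ is a
vector of ones. For a real vector $\xi$, let
$\osc(\xi)=\max_i\xi_i-\min_i\xi_i$. For a row-stochastic matrix $W$, let
$\delta(W)=\max\{\osc(W\xi):\osc(\xi)\le1\}$; this function is convex and at
most $1$. The square matrix $J$ has ones just below the diagonal and zeros
elsewhere. We write
\[
q=k-1,\qquad \lambda_m=1-\cos\frac{\pi}{m+1}.
\]
If $J$ has size $m$, the largest eigenvalue of $(J+J^T)/2$ is $1-\lambda_m$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

The available links form a connected undirected graph on $N\ge2$ nodes, with
hop distance $d$. A \emph{$(k,D)$-network} is such a graph together with
distinct nodes $r_1,\dots,r_k$, called leaders, such that $d(i,r_l)\le D$
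for all $i$ and $l$. The positive integer $D$ is called the depth.

A communication topology is given by weights $a_{ij}\ge0$, where $a_{ij}>0$
means that agent $i$ uses the state of agent $j$. Its Laplacian $\cL$ has
off-diagonal entries $-a_{ij}$ and zero row sums. We call it a
\emph{shortest-path topology led by $r_l$} if
\begin{enumerate}[(i)]
\item $a_{ij}>0$ only when $i$ and $j$ are linked and
$d(j,r_l)=d(i,r_l)-1$; and
\item $\sum_j a_{ij}=1$ for every $i\ne r_l$.
\end{enumerate}
Breadth-first spanning trees with unit weights are the basic examples. The
matrix $W=I-\cL$ is row-stochastic. Ordering the nodes by distance from
$r_l$ makes $\cL$ triangular, so its eigenvalues are $0,1,\dots,1$.

\subsection{Problem formulation}

As in \cite{WU}, the agents and the protocol are
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\quad
u_i=\alpha K\sum_{j=1}^N a_{ij}(t)(x_j-x_i),
\end{equation}
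where $x_i\in\mathbf R^n$, $\alpha>0$, and $(A,B)$ is stabilizable. With
$F=\alpha BK$, the closed loop is
\begin{equation}\label{closed}
\dot x=\big(I_N\otimes A-\cL(t)\otimes F\big)x .
\end{equation}
We measure the gain by $\|F\|$. The agents are \emph{exponentially unstable}
if $\mu(A)>0$.

\begin{assumption}\label{ass}
The function $\cL(t)$ is piecewise constant, with finitely many switches on
bounded intervals. At each $t$ it is the Laplacian of a shortest-path
topology led by $r_{\sigma(t)}$, where $\sigma(t)\in\{1,\dots,k\}$.
\end{assumption}

\begin{definition}
The protocol achieves \emph{consensus with dwell time} $\tau_0\ge0$ on a
network if $x_i(t)-x_j(t)\to0$ for all $i,j$, all initial states, and all
$\cL(\cdot)$ satisfying Assumption~\ref{ass} in which changes of leader are
at least $\tau_0$ apart. The case $\tau_0=0$ is called \emph{arbitrary
switching}.
\end{definition}

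The \emph{$h$-cyclic signal} runs periodically through the leaders
$1,\dots,k$, holding each for time $h>0$ and using one fixed topology per
leader.

\begin{remark}
All lower bounds below use cyclic or constant signals, so they apply within
the setting of \cite{WU}. The coupling condition there is $\alpha>2/c_0$,
where $c_0>0$ is smaller than the real part of every nonzero Laplacian
eigenvalue. On all the networks considered here it can be met whenever
$\alpha>2$.
\end{remark}

Following \cite{WU}, let $\Xi=[I_{N-1},-\mathbf 1]$ and define
$\widehat\cL$ by $\Xi\cL=\widehat\cL\,\Xi$. The disagreement
$(\Xi\otimes I_n)x$ obeys \eqref{closed} with $I_{N-1}$ and $\widehat\cL$ in
place of $I_N$ and $\cL$. For a periodic signal, consensus means that its
transition matrix over one period has spectral radius less than $1$. We also
need a standard averaging fact.

\begin{lemma}\label{avg}
If $\bar M$ is the mean of the square matrices $M_1,\dots,M_k$, then
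\[
\lim_{h\downarrow0}\frac1{kh}\ln\rho\big(e^{hM_k}\cdots e^{hM_1}\big)
=\mu(\bar M).
\]
\end{lemma}
\begin{proof}
The product equals $I+kh(\bar M+O(h))$, and eigenvalues depend continuously
on the matrix.
\end{proof}

\section{Main Results}

We first treat single integrators, and then derive sufficient conditions and
necessary conditions for general agents.

\subsection{The Slowest Network}

Let $\Phi(t,s)$ be the transition matrix of
\begin{equation}\label{first}
\dot\xi=-\cL(t)\xi,\qquad \xi\in\mathbf R^N .
\end{equation}
Take a Poisson process of rate one, and label a point at time $t$ with the
letter $\sigma(t)$. The points in an interval then spell a random word. The
\emph{$l$-excess} of a word is the number of letters equal to $l$ minus the
number of other letters. A word is \emph{decisive} if, for some $l$, some
block of consecutive letters has $l$-excess at least $D$. Reversing a word
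preserves this property. Define
\[
p_\sigma(s,t)=\Pr\{\text{the word on }(s,t]\text{ is not decisive}\}.
\]
By independence, $p_\sigma(s,t)\le p_\sigma(s,v)\,p_\sigma(v,t)$ for
$s\le v\le t$.

Decisive words are detected by a vector $z$ of $k$ counters. It starts at
$0$, and the letter $l$ replaces $z$ by $f_l(z)$, where
\[
f_l(z)_l=z_l+1,\qquad f_l(z)_j=\max\{z_j-1,0\}\quad(j\ne l).
\]
By induction, $z_l$ is the largest $l$-excess of a possibly empty suffix of
the letters read so far. Hence a word is decisive exactly when some counter
reaches $D$ while it is read.

For $k\ge2$ we turn these counters into a network. Let
\[
Z_D=\{z\in\mathbf Z_{\ge0}^k:\ z_l+z_j\le D\ \text{ for all }l\ne j\},
\]
and let $r_l$ be the unique point of $Z_D$ with $z_l=D$. If $z\in Z_D$ and
$z\ne r_l$, then $f_l(z)\in Z_D$. Indeed, the sum $z_l+z_j$ is unchanged
when $z_j\ge1$ and becomes $z_l+1\le D$ when $z_j=0$, and the other sums do
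not increase.

Take two copies $Z^+$ and $Z^-$ of $Z_D$, and identify the two copies of
each $r_l$. The \emph{$l$-parent} of a node $z\ne r_l$ is $f_l(z)$. It is
taken in $Z^+$ if $z$ is a leader, and in the copy containing $z$ otherwise.
Link every node to all its parents, and call the result $\cH_{k,D}$. Each
coordinate changes by at most one along a link, and passing to the
$l$-parent increases $z_l$ by one. Therefore $d(z,r_l)=D-z_l$. So
$\cH_{k,D}$ is a $(k,D)$-network, and the $l$-parents form a shortest-path
tree led by $r_l$. Let $\Omega$ be the set of nodes of $Z^-$ that are not
leaders.

\begin{theorem}\label{extremal}
On every $(k,D)$-network, under Assumption~\ref{ass},
\begin{equation}\label{compare}
\delta(\Phi(t,s))\le p_\sigma(s,t),\qquad 0\le s\le t .
\end{equation}
For $k\ge2$, on $\cH_{k,D}$ with the above $k$ trees, equality holds for
every $\sigma$, $s$ and $t$.
\end{theorem}

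\begin{proof}
Since $-\cL=W-I$, the Peano--Baker series gives
\begin{equation}\label{poisson}
\Phi(t,s)=\mathbf E\,[W(t_m)\cdots W(t_1)],
\end{equation}
where $t_1<\dots<t_m$ are the Poisson points in $(s,t]$. Fix these points.
Row $i$ of the product is the distribution of a walker that starts at $i$
and moves according to $W(t_m),\dots,W(t_1)$, in that order. Feed the
corresponding letters to the counters in the same order.

Up to and including the first step at which a counter reaches $D$, the
position $X$ of the walker satisfies
\[
d(X,r_l)\le D-z_l\qquad\text{for all }l .
\]
This holds initially. The letter $l$ changes $d=d(X,r_l)$ to
$\max\{d-1,0\}$, and any other letter changes it to at most $\min\{d+1,D\}$,
so the inequality is preserved. When $z_l$ reaches $D$, the walker is
therefore at $r_l$, whatever its starting node. Thus a decisive word gives a
product with equal rows, for which $\delta=0$. Convexity of $\delta$ yields
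\eqref{compare}.

On $\cH_{k,D}$, a walker started at the origin $o$ of $Z^-$ coincides with
the counter vector until it reaches a leader. Afterwards it stays in $Z^+$.
Hence the indicator vector $\xi$ of $\Omega$ satisfies
\begin{equation}\label{attain}
(\Phi(t,s)\xi)_o=p_\sigma(s,t),\qquad(\Phi(t,s)\xi)_{r_1}=0 .
\end{equation}
Since $\osc(\xi)=1$, equality follows.
\end{proof}

The next two lemmas bound $p_\sigma$ from above and from below.

\begin{lemma}\label{upper}
Let $k\ge2$ and $T=t-s$. For every $\sigma$:
\begin{enumerate}[(a)]
\item $p_\sigma(s,t)\le De^{-\lambda_DT}$ if $k=2$;
\item $p_\sigma(s,t)\le2\exp\big(-T/(100D^2q^D)\big)$;
\item $p_\sigma(s,t)\le2e^{-T/(12D)}$ if changes of leader are at least $4D$
apart.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $k=2$, and let $S(v)$ be the $1$-excess of the word on $(s,v]$.
The word on $(s,t]$ is not decisive exactly when $S$ takes at most $D$
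values on $[s,t]$. Fix $m\ge D$. The expected number of integers $j$ for
which $j+S$ stays in $\{1,\dots,m\}$ on $[s,t]$ is $\mathbf 1^Ty(t)$, where
$y(s)=\mathbf 1\in\mathbf R^m$ and
\[
\dot y=(J-I)y\ \text{ if }\sigma=1,\qquad
\dot y=(J^T-I)y\ \text{ if }\sigma=2 .
\]
Both matrices have symmetric part at most $-\lambda_mI$, so
$\mathbf 1^Ty(t)\le me^{-\lambda_mT}$. A word that is not decisive admits at
least $m-D+1$ such integers $j$. Thus
\[
p_\sigma(s,t)\le\frac{m}{m-D+1}\,e^{-\lambda_mT}.
\]
Taking $m=D$ gives (a). Taking $m=2D-1$ and using
$\lambda_{2D-1}\ge1/(2D^2)$ gives (b) for $k=2$.

Now let $k\ge3$, $b=\lfloor D/(k-2)\rfloor$ and $\ell=D+2b\le3D$. In any
window of length $\ell$, some leader $l$ is active for at least a fraction
$1/k$ of the time. The window contains exactly $\ell$ points with
probability $e^{-\ell}\ell^\ell/\ell!\ge1/(e\sqrt\ell)$. Given this event,
the points are independent and uniform, and the word is decisive if at most
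$b$ letters differ from $l$. The conditional probability of the latter event
is smallest when the fraction equals $1/k$, so it is at least
\[
\binom\ell b\Big(\frac qk\Big)^b\Big(\frac1k\Big)^{\ell-b}
=q^{-D}\binom\ell b\Big(\frac1k\Big)^b\Big(\frac qk\Big)^{\ell-b}.
\]
Since $kb\le\ell+1<k(b+1)$, the integer $b$ is a mode of the binomial
distribution with parameters $\ell$ and $1/k$. By Chebyshev's inequality,
this distribution puts mass at least $3/4$ on at most $3\sqrt\ell$ integers.
Its mode therefore has mass at least $1/(4\sqrt\ell)$. So each window is
decisive with probability at least $\varepsilon=q^{-D}/(11\ell)$. Hence
\[
p_\sigma(s,t)\le(1-\varepsilon)^{\lfloor T/\ell\rfloor}
\le2e^{-\varepsilon T/\ell},
\]
which proves (b).

In case (c), each window of length $8D$ contains an interval of length $4D$
with a single leader. By Chebyshev's inequality, that interval has fewer
than $D$ points with probability less than $1/2$. Thus
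$p_\sigma(s,t)\le2^{-\lfloor T/(8D)\rfloor}\le2e^{-T/(12D)}$.
\end{proof}

\begin{lemma}\label{lower}
For the $h$-cyclic signal and all $t\ge0$:
\begin{enumerate}[(a)]
\item $p_\sigma(0,t)\ge\exp(-2\pi^2t/D^2)$ if $k=2$ and $h\le D/4$;
\item $p_\sigma(0,t)\ge\exp\big(-t\,q^{1-D}e^{(k-2)h}\big)$ if $k\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S(t)$ be the $1$-excess on $(0,t]$, and let
$v(t)=\mathbf E\,S(t)\in[0,h]$. Put $m=\lceil D/2\rceil$ and $\theta=\pi/m$.
The process $S$ has independent increments, and
\[
\mathbf E\,e^{\mathrm i\theta S(t)}
=\exp\big(-t(1-\cos\theta)+\mathrm i\,v(t)\sin\theta\big).
\]
Consequently
\[
M(t)=e^{t(1-\cos\theta)}\cos\big(\theta S(t)-v(t)\sin\theta\big)
\]
is a martingale with $M(0)=1$. Let $\zeta$ be the first time at which
$|S|=m$. Since $|v\sin\theta|\le h\theta\le\pi/2$, we have $M(\zeta)\le0$.
Optional stopping at $\min\{t,\zeta\}$ gives
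$1\le e^{t(1-\cos\theta)}\Pr\{\zeta>t\}$. If $\zeta>t$, then $S$ has taken
at most $2m-1\le D$ values, so the word is not decisive. Finally,
$1-\cos\theta\le2\pi^2/D^2$.

(b) Let $z(t)$ be the counter vector after reading the word on $(0,t]$.
Define $\hat z(t)$ in the same way, except that a letter $l$ is ignored when
$\hat z_l=D-1$. Then $\hat z$ stays in $Z_{D-1}$. So when a letter is
ignored, all other coordinates are zero and would not have changed. Each
$\hat z_l$ thus follows the recursion of $z_l$ capped at $D-1$, and
$\hat z_l\le z_l$.

Let $V(t)$ be the indicator of the event $\hat z_{\sigma(t)}(t)=D-1$. The
chain $z$, killed when a counter reaches $D$, has the generator of $\hat z$
minus the killing rate $V$. The Feynman--Kac formula and Jensen's inequality
give
\[
p_\sigma(0,t)=\mathbf E\,e^{-\int_0^tV(s)ds}
\ge e^{-\int_0^t\mathbf EV(s)ds}.
\]
It therefore suffices to prove, for all $l$ and $s$, that
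\begin{equation}\label{tail}
\Pr\{z_l(s)\ge D-1\}\le q^{1-D}e^{(k-2)h}.
\end{equation}
For $0\le v\le s$, let $S(v)$ be the $l$-excess on $[s-v,s]$, so that
$z_l(s)=\max_vS(v)$. We have $\mathbf E\,q^{S(v)}=e^{U(v)}$, where $U(v)$ is
the integral over $[s-v,s]$ of the function equal to $k-2$ when $\sigma=l$
and to $-(k-2)/q$ otherwise. This function has zero integral over a period,
so $U(v)\le(k-2)h$. The maximal inequality for the nonnegative martingale
$q^{S(v)}e^{-U(v)}$ gives \eqref{tail}.
\end{proof}

Let $\gamma_k(D)$ be the infimum of
$\liminf_{t\to\infty}\big(-t^{-1}\ln\delta(\Phi(t,0))\big)$ over all
$(k,D)$-networks and all $\cL(\cdot)$ satisfying Assumption~\ref{ass}. Let
$\mathcal P_D$ be the path with nodes $0,\dots,D$ whose two ends are the
leaders.

\begin{corollary}\label{rates}
The worst-case rates of single integrators are
\[
\gamma_1(D)=1,\qquad \gamma_2(D)=1-\cos\frac{\pi}{D+1},
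\]
and, for $k\ge3$,
\[
\frac1{100D^2(k-1)^D}\le\gamma_k(D)\le\frac1{(k-1)^{D-1}} .
\]
\end{corollary}

\begin{proof}
For $k=1$ we have $p_\sigma(0,t)=e^{-t}\sum_{j<D}t^j/j!$, and any fixed
topology has rate $1$. For $k\ge2$, the lower bounds follow from
Theorem~\ref{extremal} and Lemma~\ref{upper}. On $\mathcal P_D$, the mean of
the two Laplacians is half the Laplacian of the undirected path, so its
smallest nonzero eigenvalue is $\lambda_D$. Lemma~\ref{avg} then gives
$\gamma_2(D)\le\lambda_D$. For $k\ge3$, use $\cH_{k,D}$ and let
$h\downarrow0$ in Lemma~\ref{lower}(b).
\end{proof}

\subsection{Sufficient Conditions for Linear Agents}

Stabilizability provides a matrix $P>0$ such that
\begin{equation}\label{lmi}
AP+PA^T-BB^T<0 .
\end{equation}
Every solution of the LMI in \cite[Theorem~1]{WU} satisfies \eqref{lmi}. In
this subsection we use the feedback matrix of that theorem,
$K=\frac12B^TP^{-1}$. Let $\kappa_1,\dots,\kappa_m$ be the nonzero
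eigenvalues of $BK$, which are positive.

A finite set $\mathcal C\subset\mathbf R^N$ defines seminorms on
$\mathbf R^N$ and $\mathbf R^{Nn}$ by
\[
|\xi|_*=\max_{c\in\mathcal C}|c^T\xi|,\qquad
|x|_*=\max_{c\in\mathcal C}\|(c^T\otimes I_n)x\| .
\]

\begin{lemma}\label{smallgain}
There are constants $g,\nu>0$ and $C_0\ge1$, depending only on $A,B,P$, with
the following property. Suppose that, for each $j\le m$, all solutions of
$\dot\xi=-\alpha\kappa_j\cL(t)\xi$ satisfy
\begin{equation}\label{hyp}
|\xi(t)|_*\le2e^{-g(t-s)}|\xi(s)|_*
\end{equation}
for all $s\le t$ in some interval. Then, on that interval, all solutions of
\eqref{closed} satisfy $|x(t)|_*\le C_0e^{-\nu(t-s)}|x(s)|_*$.
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $O$ such that
\[
\tfrac12O^TP^{-1/2}BB^TP^{-1/2}O=\Gamma,
\]
where $\Gamma=\operatorname{diag}(\kappa_1,\dots,\kappa_m,0,\dots,0)$. In
the coordinates $O^TP^{-1/2}x_i$, the matrix $BK$ becomes $\Gamma$, and $A$
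becomes a matrix $\tilde A$ with $\tilde A+\tilde A^T<2\Gamma$. The block
$\tilde A_{22}$ of the last $n-m$ coordinates therefore satisfies
$\|e^{t\tilde A_{22}}\|\le e^{-2\nu t}$ for some $\nu>0$. If $m=n$, take
$\nu=1$.

For $j\le m$, let $y^j\in\mathbf R^N$ collect the $j$th coordinates of all
agents, and let $\eta$ collect the remaining coordinates. Put
$Y=\sum_j|y^j|_*$, $H=|\eta|_*$ and $b=\|\tilde A\|$. Variation of constants
gives
\begin{align*}
Y(t)&\le2e^{-g(t-s)}Y(s)+2mb\!\int_s^t\! e^{-g(t-v)}(Y+H)\,dv,\\
H(t)&\le e^{-2\nu(t-s)}H(s)+b\!\int_s^t\! e^{-2\nu(t-v)}Y\,dv .
\end{align*}
Let $\bar Y$ and $\bar H$ be the maxima of $e^{\nu(v-s)}Y(v)$ and
$e^{\nu(v-s)}H(v)$ over $v\in[s,t]$. For $g>\nu$,
\[
\bar Y\le2Y(s)+\frac{2mb}{g-\nu}(\bar Y+\bar H),\quad
\bar H\le H(s)+\frac b\nu\bar Y .
\]
Fix $g>\nu+4mb(1+b/\nu)$. Then $\bar Y\le4Y(s)+H(s)$, which also bounds
$\bar H$. The seminorms $Y+H$ and $|x|_*$ are equivalent, with constants
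depending only on $P$ and $n$, and the claim follows.
\end{proof}

\begin{theorem}\label{sufficient}
Let $P>0$ satisfy \eqref{lmi} and let $K=\frac12B^TP^{-1}$.
\begin{enumerate}[(i)]
\item If $\alpha\ge1$, consensus is achieved under arbitrary switching on
every $(1,D)$-network.
\item There is a constant $C$, depending only on $A,B,P$, such that
consensus with dwell time $\tau_0\ge0$ is achieved on every $(k,D)$-network
with $k\ge2$ whenever
\begin{equation}\label{alpha}
\alpha\ge C\min\Big\{D^2(k-1)^D,\ 1+\frac D{\tau_0}\Big\}.
\end{equation}
Here $D/0=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the usual cascade argument. By \eqref{lmi}, the matrix $A-F$ is
Hurwitz. For $i\ne r_1$, the error $\epsilon_i=x_i-x_{r_1}$ obeys
$\dot\epsilon_i=(A-F)\epsilon_i+F\sum_ja_{ij}(t)\epsilon_j$. Only nodes
closer to $r_1$ enter the sum, so $\epsilon_i\to0$ by induction on
$d(i,r_1)$.

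(ii) If $B=0$, then $A$ is Hurwitz and there is nothing to prove. Otherwise
let $\kappa=\min_j\kappa_j$. Rescaling time turns the $j$th system in
Lemma~\ref{smallgain} into \eqref{first} with dwell time
$\alpha\kappa_j\tau_0$. The seminorm $\osc$ has the form $|\cdot|_*$, and
the corresponding seminorm of $x$ is $\Delta(x)=\max_{i,j}\|x_i-x_j\|$. Put
$\tau_*=2\nu^{-1}\ln(4C_0)$ and
\[
C=\kappa^{-1}\max\{100g,\ 4,\ 12g\tau_*,\ 4g/\nu\}.
\]
There are three cases.

Suppose $\alpha\ge CD^2q^D$. Theorem~\ref{extremal} and
Lemma~\ref{upper}(b) give \eqref{hyp} for $\osc$ on $[0,\infty)$. Hence
$\Delta(x(t))\to0$.

Suppose $\alpha\ge C(1+D/\tau_0)$ and $\tau_0\le\tau_*$. Then
$\alpha\kappa\tau_0\ge4D$ and $\alpha\kappa\ge12gD$. The same conclusion
follows from Lemma~\ref{upper}(c).

Finally, suppose $\alpha\ge C(1+D/\tau_0)$ and $\tau_0>\tau_*$. Let
$\theta=1-g/(\alpha\kappa)\in[1/2,1)$. On an interval with a single leader
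$r$, use
\[
|\xi|_*=\max_i\theta^{d(i,r)}|\xi_i-\xi_r| .
\]
Every shortest-path topology led by $r$ satisfies
$|W\xi|_*\le\theta|\xi|_*$. By \eqref{poisson}, the $j$th system contracts
this seminorm at rate $\alpha\kappa_j(1-\theta)\ge g$, so \eqref{hyp} holds.
Moreover, $|x|_*\le\Delta(x)\le2\theta^{-D}|x|_*$ and
$\theta^{-D}\le e^{2gD/(\alpha\kappa)}\le e^{\nu\tau_0/2}$. Therefore, on
this interval,
\[
\Delta(x(t))\le2C_0e^{\nu\tau_0/2}e^{-\nu(t-s)}\Delta(x(s)).
\]
The factor on the right is bounded, tends to zero as $t-s\to\infty$, and is
at most $1/2$ when $t-s\ge\tau_0$. So $\Delta$ is at least halved between
successive changes of leader, and it tends to zero.
\end{proof}

\begin{remark}
Condition \eqref{alpha} involves neither the number of agents nor the number
of topologies. Topologies with the same leader may switch arbitrarily fast.
\end{remark}

\subsection{Lower Bounds for Every Feedback Matrix}

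From now on $\mu(A)>0$ and $F$ is an arbitrary real matrix. Define
\[
\varrho(A)=\min\{\|E\|:\ E\in\mathbf R^{n\times n},\ \mu(A+E)\le0\}.
\]
This number is positive because $\mu$ is continuous. Consensus on a single
fixed topology requires $A-F$ to be Hurwitz, and hence
$\|F\|\ge\varrho(A)$. Changing the leader requires much more.

\begin{theorem}\label{necessary}
Let $\mu(A)>0$. Consensus under arbitrary switching requires
\begin{enumerate}[(i)]
\item $\|F\|\ge\varrho(A)/\lambda_D\ge2\pi^{-2}\varrho(A)(D+1)^2$ on
$\mathcal P_D$;
\item $\|F\|\ge\varrho(A)(k-1)^{D-1}$ on $\cH_{k,D}$, for $k\ge3$;
\item $\|F\|\ge\varrho(A)\,2^{N/6}$ on a ring of $N=6m\ge12$ nodes with
three equally spaced leaders.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose one topology for each leader, and let $\bar\cL$ be the mean of their
Laplacians. Suppose $\bar\cL$ has a real eigenvalue $\lambda\ge0$ with a
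nonconstant eigenvector. Then the spectrum of the averaged disagreement
system contains that of $A-\lambda F$. Consensus holds for all $h$-cyclic
signals, so Lemma~\ref{avg} gives $\mu(A-\lambda F)\le0$. Hence
$\lambda\|F\|\ge\varrho(A)$. It remains to find a small $\lambda$ in each
case.

(i) Take $\lambda=\lambda_D$, as in Corollary~\ref{rates}.

(ii) The vectors supported on $\Omega$ form a subspace invariant under the
$k$ tree Laplacians. By \eqref{attain} and Lemma~\ref{lower}(b), the
restriction of $\Phi(kh,0)$ to this subspace has spectral radius at least
$\exp(-khq^{1-D}e^{(k-2)h})$. By Lemma~\ref{avg}, the restriction $M$ of
$-\bar\cL$ has $\mu(M)\ge-q^{1-D}$. The matrix $I+M$ is nonnegative with row
sums at most one. By the Perron--Frobenius theorem, $\mu(M)$ is an
eigenvalue of $M$ and $\mu(M)\le0$. Its eigenvector vanishes at the leaders,
so it is not constant. Take $\lambda=-\mu(M)$.

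(iii) Let the node opposite the current leader give weight $1/2$ to each of
its neighbors; all other weights are forced. Consider a node at distance $j$
from its nearest leader. Its averaged weights are $1/3$ on each side if
$j=0$, and $1/2$ on each side if $j=m$. If $0<j<m$, they are $2/3$ toward
that leader and $1/3$ away from it.

Give this node mass $3\cdot2^{-j}$ if $j<m$, and mass $2^{2-m}$ if $j=m$.
Then $\bar\cL$ is self-adjoint for the mass-weighted inner product. Its
quadratic form is the sum of squared differences over the links, where a
link between distances $j$ and $j+1$ has coefficient $2^{-j}$.

Let $\xi$ equal $1$ at distance less than $m$ from $r_1$, equal $-1$ at
distance less than $m$ from $r_2$, and vanish elsewhere. It is orthogonal to
$\mathbf 1$, and its squared norm is at least $12$. Exactly four links
contribute to the quadratic form, each by $2^{1-m}$. The Rayleigh principle
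gives an eigenvalue $\lambda\le2^{3-m}/12<2^{-m}$ with an eigenvector
orthogonal to $\mathbf 1$.
\end{proof}

Let $G_k(D)$ be the supremum, over all $(k,D)$-networks, of the infimum of
$\|\alpha BK\|$ over all protocols \eqref{agent} that achieve consensus on
that network under arbitrary switching. Theorems~\ref{sufficient}
and~\ref{necessary} combine into the main conclusion.

\begin{corollary}\label{main}
Let $(A,B)$ be stabilizable and $\mu(A)>0$. There are constants $c_1,c_2>0$,
depending only on $(A,B)$, such that for all $D\ge1$ and $k\ge3$,
\begin{align*}
c_1&\le G_1(D)\le c_2,\\
c_1D^2&\le G_2(D)\le c_2D^2,\\
c_1(k-1)^{D-1}&\le G_k(D)\le c_2D^2(k-1)^D .
\end{align*}
\end{corollary}

We next show how far a positive dwell time can reduce the gain.

\begin{theorem}\label{dwell}
Let $a=\mu(A)>0$ and $\tau_0>0$.
\begin{enumerate}[(i)]
\item If $D$ is odd, consensus with dwell time $\tau_0$ on $\mathcal P_D$
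requires
\begin{equation}\label{dw}
\|A\|+4\|F\|>\frac{D}{2n\max\{\tau_0,\ a^{-1}\ln(8nD)\}} .
\end{equation}
\item If $n=1$, consensus with dwell time $\tau_0$ on $\cH_{k,D}$ requires
$F>a$ and
\begin{align*}
F&\ge\min\{aD^2/(2\pi^2),\ D/(4\tau_0)\}&&\text{if }k=2,\\
F&\ge a(k-1)^{D-1}e^{-(k-2)F\tau_0}&&\text{if }k\ge3 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the differences $w_i=x_i-x_{i-1}$, $i=1,\dots,D$. When node $0$
leads,
\[
\dot w=\big(I_D\otimes(A-F)+J\otimes F\big)w .
\]
When node $D$ leads, $J$ is replaced by $J^T=RJR$, where $R$ reverses the
order of the coordinates. Expand
\[
e^{t(A-F+\omega F)}=\sum_{j\ge0}\omega^jT_j(t).
\]
The perturbation series for the exponential gives
$\|T_j(t)\|\le e^{t\|A-F\|}(t\|F\|)^j/j!$. The transition matrix with leader
$0$ is $\Psi(t)=\sum_{j<D}J^j\otimes T_j(t)$. Over one period of the
$t$-cyclic signal, the transition matrix is $((R\otimes I_n)\Psi(t))^2$.
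Consensus therefore implies
\[
\big|\tr\big((R\otimes I_n)\Psi(t)\big)\big|\le nD\qquad(t\ge\tau_0).
\]
Since $D$ is odd, for $j<D$ the trace of $RJ^j$ is $1$ if $j$ is even and
$0$ otherwise. So the last trace is the sum of $\tr T_j(t)$ over even $j<D$.
The sum over all even $j$ is $S(t)/2$, where
\[
S(t)=\tr e^{tA}+\tr e^{t(A-2F)} .
\]
The omitted terms satisfy
\[
\sum_{j\ge D}\|T_j(t)\|\le\sum_{j\ge0}e^{j-D}\|T_j(t)\|
\le e^{t(\|A\|+4\|F\|)-D}.
\]
Hence $|S(t)|\le4nD$ whenever $\tau_0\le t\le D/(\|A\|+4\|F\|)$.

Let $t_0$ be the maximum in \eqref{dw}, and put $M=4nD$. If \eqref{dw}
fails, then $|S(jt_0)|\le M\le M^j$ for $j=1,\dots,2n$. These values are the
power sums of the $2n$ eigenvalues of $e^{t_0A}$ and $e^{t_0(A-2F)}$. By
Newton's identities and induction, the $j$th elementary symmetric function
of these eigenvalues has modulus at most $M^j$. A monic polynomial with such
coefficients has no root of modulus $2M$ or more, because
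$\sum_{j=1}^{2n}2^{-j}<1$. Thus $e^{at_0}<8nD$, which contradicts the choice
of $t_0$.

(ii) A constant signal requires $F>a$. Now use the $\tau_0$-cyclic signal,
and take the indicator of $\Omega$ as the initial state. By \eqref{attain},
\[
x_o(t)-x_{r_1}(t)=e^{at}p_\sigma(0,Ft),
\]
where $\sigma$ is the $h$-cyclic signal with $h=F\tau_0$. If the stated
inequality fails, Lemma~\ref{lower} shows that this difference is at least
$1$ for all $t$.
\end{proof}

\begin{remark}
Fix an exponentially unstable agent and any gain. By \eqref{dw}, for all
large odd $D$ the dwell time on $\mathcal P_D$ must exceed
$D/(2n(\|A\|+4\|F\|))$. So the dwell time condition in
\cite[Corollary~1]{WU} can neither be dropped nor be replaced by one that is
sublinear in the number of agents. Conversely, by
Theorem~\ref{sufficient}, the dwell time $2CD/\alpha$ suffices for the LMI
design once $\alpha\ge2C$.
\end{remark}

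\begin{remark}
For $k=2$ and exponentially unstable agents, the gain given by \eqref{alpha}
is optimal in the worst case, up to a factor depending only on $A,B,P$, in
three situations: when $\tau_0=0$; when $\tau_0\ge a^{-1}\ln(8nD)$; and, for
scalar agents, for every $\tau_0$. The second case combines \eqref{dw} with
$\|F\|\ge\varrho(A)$, using $\mathcal P_{D-1}$ if $D$ is even.
\end{remark}

\section{Numerical Example}

Take $N=240$ copies of the aircraft model used in \cite[Section~IV]{WU}, for
which
\[
A={\small\begin{pmatrix}
-0.0366&0.0271&0.0188&-0.4555\\
0.0482&-1.01&0.0024&-4.0208\\
0.1002&0.3681&-0.707&1.420\\
0&0&1&0\end{pmatrix}}.
\]
The input matrix and the LMI feedback matrix reported there satisfy
$\|BK\|<60$.

We first bound $\varrho(A)$. The coefficient of $s^2$ in the characteristic
polynomial of a real $4\times4$ matrix $X$ is
$\chi(X)=\frac12((\tr X)^2-\tr X^2)$. It is nonnegative if $\mu(X)\le0$.
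Here $\chi(A)<-0.64$, and the Frobenius norm of $(\tr A)I-A$ is less than
$5.22$. Consequently
\[
\chi(A+E)<-0.64+10.44\|E\|+6\|E\|^2 ,
\]
which shows that $\mu(A)>0$ and $\varrho(A)>0.05$. Consider three
arrangements, each under arbitrary switching.

\emph{A ring with one leader.} By Theorem~\ref{sufficient}(i), $\alpha=1$
suffices, and then $\|F\|<60$.

\emph{The same ring with three equally spaced leaders.} By
Theorem~\ref{necessary}(iii), every protocol \eqref{agent} that achieves
consensus has
\[
\|F\|\ge0.05\cdot2^{40}>5\times10^{10}.
\]

\emph{The same three leaders, with one link removed.} The network is now a
path. The differences of adjacent states obey
$\dot w=(I\otimes A-(I-J_r)\otimes F)w$, where $J_r$ depends on the leader
$r$ and $0\le J_r+J_r^T\le J+J^T$ entrywise. The symmetric part of $I-J_r$
is therefore at least $\lambda_{239}I$. By \eqref{lmi}, the function
$w^T(I\otimes P^{-1})w$ decays exponentially if $\alpha\lambda_{239}\ge1$.
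Thus $\alpha=11700$ suffices, and then $\|F\|<7.1\times10^5$.

Closing the path into a ring shortens routes and leaves all Laplacian
spectra unchanged, yet it raises the required gain by a factor of more than
$7\times10^4$.

\section{CONCLUSIONS}

We have quantified the cost of changing the leader on shortest-path
topologies with normalized weights. For exponentially unstable agents with a
common static gain and arbitrary switching, the worst-case gain is bounded
for one leader, quadratic in the depth for two, and exponential with base
$k-1$ for $k\ge3$ leaders. A dwell time proportional to the depth restores a
bounded gain, and in the worst case no sublinear dwell time does so.

Three questions remain open. For $k\ge3$, our upper and lower bounds differ
by a factor $O(kD^2)$. For agents of order greater than one, we have no
matching lower bound when the dwell time is positive but of smaller order
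than $\ln D$. Finally, the lower bounds on the gain do not cover agents with
only polynomial growth, such as double integrators.

\end{document}
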